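\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\mathsf d}
\newcommand{\Z}{\mathbb Z}

\begin{document}
\title{Exact almost sure rates for weighted batch means estimators in Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper sharpens the strong consistency theorem for weighted batch means estimators of the covariance matrix in the Markov chain central limit theorem. We give an almost sure error bound that holds for all lag windows at once, and then find the exact rate and the full set of limit points of the error. With $n$ iterations and batch size $b$, the rate is $(b\log\log n/n)^{1/2}$ for a smooth window and $(b\log n/n)^{1/2}$ for a window with a corner, such as the flat top. For a window with a jump and $b=O(n^{1/2})$, the rate is $(b^3\log n/n)^{1/2}$, and the estimator is strongly consistent if and only if this tends to zero. All constants are explicit. For geometrically ergodic chains, the moment exponent required in the first two cases cannot be lowered.
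\end{abstract}

\section{Introduction}

An estimate produced by Markov chain Monte Carlo (MCMC) should be reported with a measure of its simulation error. Let $X=\{X_t\}$ be a Harris ergodic Markov chain on a Borel set $\mathsf X\subseteq\mathbb R^d$ with invariant distribution $F$. For $g:\mathsf X\to\mathbb R^p$ put $Y_t=g(X_t)$, so that $\bar Y_n=n^{-1}\sum_{t=1}^nY_t$ estimates $\theta=\int g\,dF$. Under moment and mixing conditions,
\[
\sqrt n(\bar Y_n-\theta)\xrightarrow{d}N_p(0,\Sigma),\qquad
\Sigma=\sum_{h\in\Z}\Gamma(h),\qquad \Gamma(h)=\mathrm{Cov}_F(Y_t,Y_{t+h}).
\]
Sequential stopping rules recompute an estimate of $\Sigma$ as the run grows, so their validity rests on its behavior along the sample path \citep{gw,vfj19}.

\citet{lf} introduced weighted batch means (BM) estimators, which combine the lag windows of spectral variance (SV) estimators with the low cost of nonoverlapping batches. Their main theorem gives sufficient conditions for strong consistency. Like the results of \citet{dam}, \citet{fj} and \citet{vfj18,vfj19}, it rests on a strong invariance principle, and it requires the batch size to exceed an unknown power of $n$. It gives no rate, and it does not apply to windows with a jump.

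Explicit invariance principles have since been found. That of \citet{bv} yields strong consistency of BM for batch sizes $n^\nu$ with $\nu$ above a threshold of at least $1/2$, and \citet{pyz} obtain a better approximation under a one-step minorization. \citet{cbk} prove a central limit theorem for BM, and \citet{mns} bound the moments of the error of overlapping BM for bounded functions of uniformly ergodic chains. Almost sure results for SV estimators are given by \citet{dej}, \citet{atc} and \citet{gl}, and for recursive estimators by \citet{wu}. To our knowledge, this literature contains neither the exact pathwise rate of a weighted BM estimator nor a necessary and sufficient condition for its strong consistency.

This paper provides both. Under the assumptions that \citet{lf} place on the chain, Theorem~\ref{thm:uniform} bounds the error uniformly over all windows. Under a stronger moment condition, Theorems~\ref{thm:lsl} and~\ref{thm:lil} give the exact rate. For example, take $p=1$, $\Sigma=\sigma^2$, $b=\lfloor n^{1/3}\rfloor$, and a geometrically ergodic chain with $E_F|Y_1|^{s}<\infty$ for some $s>3$. Then w.p.1 the weighted BM estimator $\hat\sigma^2_w$ satisfies
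\begin{align*}
\text{Tukey--Hanning:}&\quad \limsup_n n^{1/3}(\log\log n)^{-1/2}|\hat\sigma_w^2-\sigma^2|=\sqrt3\,\sigma^2,\\
\text{flat top:}&\quad \limsup_n n^{1/3}(\log n)^{-1/2}|\hat\sigma_w^2-\sigma^2|=\sqrt{17}\,\sigma^2/3,\\
\text{simple truncation:}&\quad \limsup_n (\log n)^{-1/2}|\hat\sigma_w^2-\sigma^2|=\sqrt8\,\sigma^2/3.
\end{align*}
The first statement resembles the law of \citet{hall} for density estimators. The other two are laws of the single logarithm, a type of result that goes back to \citet{lai}. The single logarithm arises because a change in $b$ moves the batch boundaries and so refreshes part of the error. A smooth window averages this part away.

Section~\ref{sec:cov} defines the estimators and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} gives three examples that test the hypotheses, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices.

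\section{Covariance matrix estimation}\label{sec:cov}

For a batch size $k$, let $a_k=\lfloor n/k\rfloor$ and $\bar Y_l(k)=k^{-1}\sum_{t=1}^kY_{lk+t}$. The BM estimator is
\[
\hat\Sigma_{bm}(k)=\frac{k}{a_k-1}\sum_{l=0}^{a_k-1}(\bar Y_l(k)-\bar Y_n)(\bar Y_l(k)-\bar Y_n)^\top .
\]
A lag window with truncation point $b=b_n$ is an even function $w_n$ on $\Z$ with $w_n(0)=1$ and $w_n(k)=0$ for $|k|\ge b$. Put
\[
\Delta_2w_n(k)=w_n(k-1)-2w_n(k)+w_n(k+1),\qquad c_k=k\Delta_2w_n(k).
\]
The weighted BM and SV estimators are
\[
\hat\Sigma_w=\sum_{k=1}^bc_k\hat\Sigma_{bm}(k),\qquad
\hat\Sigma_{sv}=\frac1n\sum_{i,j=1}^nw_n(i-j)(Y_i-\bar Y_n)(Y_j-\bar Y_n)^\top .
\]
Two summations by parts give
\begin{equation}\label{eq:mix}
w_n(h)=\sum_{k=1}^bc_k(1-|h|/k)_+ .
\end{equation}
In particular, $\sum_kc_k=1$. With $\Sigma^{(k)}=\sum_h(1-|h|/k)_+\Gamma(h)$, the natural centering for both estimators is
\[
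\Sigma_w=\sum_hw_n(h)\Gamma(h)=\sum_{k=1}^bc_k\Sigma^{(k)}.
\]

Theorem 1 of \citet{lf} asserts that $\hat\Sigma_w\to\Sigma$ w.p.1 for a nondecreasing $b\to\infty$ when $n/b$ is nondecreasing, $\sum_n(b/n)^c<\infty$ for some $c$, and
\begin{equation}\label{eq:lf}
bn^{1-2\lambda}\log n\Big(\sum_{k=1}^b|\Delta_2w_n(k)|\Big)^2\to0,\qquad
n^{1-2\lambda}\sum_{k=1}^b|\Delta_2w_n(k)|\to0 .
\end{equation}
Here $n^{1/2-\lambda}$ is the error in a strong invariance principle. Like its authors, we read the theorem as covering $b=\lfloor n^\nu\rfloor$.

\section{Weighted BM estimators}\label{sec:main}

Write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Let $\mathsf P$ be the transition kernel and let $\beta(k)=\int\sup_A|\mathsf P^k(x,A)-F(A)|\,F(dx)$. All results hold for every initial distribution.

\subsection{Strong consistency}

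\begin{assumption}\label{as:chain}
For some $s>2$ and $m>s/(s-2)$, we have $E_F|Y_1|^s<\infty$ and $\beta(k)=O(k^{-m})$. The matrix $\Sigma$ is positive definite.
\end{assumption}

The polynomial ergodicity and moment conditions of \citet{lf} imply Assumption~\ref{as:chain} with $s=2+\delta$. Define
\[
r^*=\frac{s(m+1)}{s+m},
\]
so that $2<r^*<s$. For a geometrically ergodic chain $m$ is arbitrary, and $r^*$ can be taken as close to $s$ as we like.

\begin{theorem}\label{thm:uniform}
Suppose Assumption~\ref{as:chain} holds, and let $2<r<\min(r^*,4)$ and $\epsilon>0$. There is a constant $C$ such that, w.p.1, for all large $n$ and all lag windows with $b\le n^{1-\epsilon}$,
\[
\|\hat\Sigma_w-\Sigma_w\|\le C\sum_{k=1}^b|c_k|\Big\{\Big(\frac{k\log n}{n}\Big)^{1/2}+n^{2/r-1}\Big\}.
\]
In particular, $\hat\Sigma_w\to\Sigma$ w.p.1 if $b\le n^{1-\epsilon}$, $\sum_k|c_k|$ is bounded, and $w_n(h)\to1$ for each $h$. The window and the batch size may depend on the data.
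\end{theorem}

\begin{remark}
The conditions of \citet{lf} imply that $w_n(h)\to1$ and that eventually $b\le n^{1-\epsilon}$ for some $\epsilon$. So Theorem~\ref{thm:uniform} contains their theorem whenever $\sum_k|c_k|$ is bounded, as it is for every window to which they apply it. Section~\ref{sec:trap} shows that \eqref{eq:lf} is not sufficient without some further control of the weights.
\end{remark}

\subsection{Windows with a jump, cusp or corner}

Exact rates require some regularity of the batch size and the window.

\begin{assumption}\label{as:batch}
The sequence $b$ is nondecreasing and regularly varying with index $\nu\in(0,1)$, and $n/b^2\to\tau\in[0,\infty]$. With finitely many exceptions, its values are exactly the positive multiples of an integer $d_0$.
\end{assumption}

The usual choice $b=\lfloor n^\nu\rfloor$ has $d_0=1$, and rounding to an even number gives $d_0=2$.

\begin{assumption}\label{as:window}
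We have $w_n(k)=w(k/b)$, where for some $\alpha\in[0,1]$ and some finite signed measure $\mu$ on $(0,1]$,
\[
w(z)=\int(u-|z|)_+^\alpha\,\mu(du),\qquad w(0)=1.
\]
Here $z_+^0=I(z>0)$.
\end{assumption}

For $\alpha=1$, this covers every absolutely continuous window whose derivative has bounded variation, and the atoms of $\mu$ are its corners in $(0,1]$. For $\alpha=0$, it covers every window of bounded variation that is right-continuous on $[0,\infty)$, and the atoms are its jumps. Intermediate values of $\alpha$ give cusps.

We now define the limiting constant. With $\{y\}$ the fractional part of $y$, put
\[
\Lambda(z)=(z+1)_+^\alpha-2z_+^\alpha+(z-1)_+^\alpha,\qquad
\phi(y)=\frac{\{y\}(1-\{y\})(1-2\{y\})}{y},
\]
where $\phi(0)=1$ and $\phi(\pm\infty)=0$. If $u/u'$ is irrational, put $K_b(u,u')=0$. Otherwise let $\dd$ be the largest real number for which $u/\dd$ and $u'/\dd$ are integers, and put
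\[
K_b(u,u')=\dd^2\sum_{k,l\in\Z}\Lambda(bu-k)\Lambda(bu'-l)\,
\phi\Big(\frac{\tau}{\dd}\Big(\frac ku-\frac l{u'}\Big)\Big),
\]
with the convention $\infty\cdot0=0$. Summing over the atoms of $\mu$, define
\begin{equation}\label{eq:v}
v(b)=\frac13\sum_{u,u'}\mu(\{u\})\mu(\{u'\})\min(u,u')K_b(u,u'),\qquad
v^*=\sup_{j\ge1}v(jd_0).
\end{equation}
The limit sets will be the ellipsoids
\[
\cK(\varrho)=\{\Sigma^{1/2}U\Sigma^{1/2}:U=U^\top,\ \|U\|\le\varrho\}.
\]
We say a sequence \emph{clusters on} $\cK$ if it is bounded and its set of limit points is exactly $\cK$.

\begin{theorem}\label{thm:lsl}
Suppose Assumptions~\ref{as:chain}--\ref{as:window} hold and $r^*>4/(1+\nu)$. Let $\gamma=\min(\nu,1-\nu)$. Then w.p.1
\[
\Big(\frac{n}{b^{3-2\alpha}\log n}\Big)^{1/2}(\hat\Sigma_w-\Sigma_w)
\quad\text{clusters on}\quad\cK\big(2\sqrt{\gamma v^*}\big).
\]
Moreover, $v^*>0$ if and only if $\mu$ has an atom and either $\alpha=1$ or $\tau>0$.
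\end{theorem}

\begin{corollary}\label{cor:iff}
Suppose Assumptions~\ref{as:chain}--\ref{as:window} hold, $r^*>3$, $\tau>0$, and $\mu$ has an atom. If $b^{3-2\alpha}\log n/n\to0$, then $\hat\Sigma_w\to\Sigma$ w.p.1. Otherwise, w.p.1, $\hat\Sigma_w$ does not converge to $\Sigma$.
\end{corollary}

We now evaluate \eqref{eq:v} for some common windows.

\textit{Simple truncation}: $w(z)=I(|z|<1)$. Here $\alpha=0$ and $\mu=\delta_1$, and $v^*=2/3$ when $\tau=\infty$. In the setting of Corollary~\ref{cor:iff}, strong consistency holds exactly when $b=o((n/\log n)^{1/3})$.

\textit{Scale-parameter modified Bartlett}: $w(z)=(1-\eta|z|)I(|z|<1)$ with $\eta\ne1$. Here $\alpha=0$ and $\mu=(1-\eta)\delta_1+\eta\,du$, so $v^*=2(1-\eta)^2/3$ when $\tau=\infty$. The consistency threshold is the same. Neither this window nor the previous one satisfies \eqref{eq:lf}.

\textit{Parzen}: $w(z)=(1-|z|^q)_+$ for a positive integer $q$. Here $\alpha=1$ and the only atom has mass $q$ at $u=1$, so $v^*=q^2/3$. The case $q=1$ is ordinary BM.

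\textit{Bartlett flat top} \citep{pr}: $w(z)=\min\{1,2(1-|z|)_+\}$. Here $\alpha=1$ and $\mu=2\delta_1-2\delta_{1/2}$, which gives
\[
v(b)=\frac76\quad(b\text{ even}),\qquad
v(b)=\frac{17+\phi(4\tau)-4\phi(2\tau)}{12}\quad(b\text{ odd}).
\]
For $b=\lfloor n^\nu\rfloor$ we get $v^*=17/12$ if $\nu\le1/2$ and $v^*=7/6$ if $\nu>1/2$. Using only even batch sizes gives $7/6$ for every $\nu$.

\subsection{Smooth windows}

When $\alpha=1$ and $\mu$ has no atoms, the limit in Theorem~\ref{thm:lsl} is zero. To find the rate, define
\[
\omega=\int_{-1}^1w(z)^2dz,\qquad \cE_\mu(h)=(|\mu|\times|\mu|)\{(u,u'):|u-u'|\le h\}.
\]

\begin{theorem}\label{thm:lil}
Suppose the conditions of Theorem~\ref{thm:lsl} hold with $\alpha=1$. Then w.p.1
\begin{equation}\label{eq:lil}
\Big(\frac{n}{b\log\log n}\Big)^{1/2}(\hat\Sigma_{sv}-\Sigma_w)
\quad\text{clusters on}\quad\cK(2\sqrt\omega).
\end{equation}
Suppose further that
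\begin{equation}\label{eq:energy}
\cE_\mu(h)\log(1/h)\to0\quad\text{as }h\to0 .
\end{equation}
Then $\hat\Sigma_w-\hat\Sigma_{sv}=o((b\log\log n/n)^{1/2})$ w.p.1, so \eqref{eq:lil} also holds for $\hat\Sigma_w$.
\end{theorem}

\textit{Tukey--Hanning}: $w(z)=\frac12(1+\cos\pi z)I(|z|\le1)$. Here $\mu$ has a bounded density, so \eqref{eq:energy} holds, and $\omega=3/4$. The equivalence with the SV estimator agrees with the variance ratio near one that \citet{lf} observed by simulation.

\begin{remark}
If $\alpha=1$ and $\liminf b^3/n>0$, then $\Sigma_w$ can be replaced by $\Sigma$ in Theorems~\ref{thm:lsl} and~\ref{thm:lil}. To see this, put $e=2(1-\nu)/(1+\nu)\le1$. Since $m(1-2/s)-1>r^*-2>e$, the bound \eqref{eq:gamma} below gives $\sum_h|h|^e\|\Gamma(h)\|<\infty$. As $w$ is bounded and Lipschitz, $\|\Sigma_w-\Sigma\|=O(b^{-e})=O((b/n)^{1/2})$.
\end{remark}

\section{Examples}\label{sec:ex}

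The claims in this section are proved in Appendix~\ref{app:ex}.

\subsection{A steep trapezoidal window}\label{sec:trap}
Let the $Y_t$ be i.i.d.\ $N(0,1)$, so a strong invariance principle holds for every $\lambda<1/2$. Take $b=\lfloor n^{2/3}\rfloor$, $h=\lfloor n^{5/12}\rfloor$ and $w_n(k)=\min\{1,(b-|k|)_+/h\}$. Then $\sum_k|\Delta_2w_n(k)|=2/h$, and \eqref{eq:lf} holds for $\lambda>5/12$. Nevertheless, $\hat\sigma_w^2$ is not bounded in probability. The proof in \citet[Lemma 1]{lf} passes to the limit inside a sum with weights $c_k$, and that step fails here.

\subsection{Heavy tails}\label{sec:tail}
Let the $Y_t$ be i.i.d.\ and symmetric with $\Pr(|Y_1|>y)=y^{-s_0}$ for $y\ge1$, where $2<s_0<4/(1+\nu)$. For every window with $\alpha=1$, $(b\log n/n)^{-1/2}|\hat\sigma_w^2-\sigma^2|\to\infty$ in probability. So for $\alpha=1$ the threshold $4/(1+\nu)$ in Theorems~\ref{thm:lsl} and~\ref{thm:lil} cannot be lowered.

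\subsection{Intermediate rates}\label{sec:inter}
Let $0<\kappa<1/2$ and $\alpha=1$. Define $\mu$ by $\mu((1-z,1])=c\{\log(\mathrm e/z)\}^{-\kappa}$ for $0<z\le1$, with $c$ chosen so that $w(0)=1$. This window is continuously differentiable away from $0$, and $\cE_\mu(h)=O(\{\log(1/h)\}^{-2\kappa})$. Under the conditions of Theorem~\ref{thm:lsl} with $\nu<1/2$, w.p.1
\[
\Big(\frac{n}{b(\log n)^{1-2\kappa}}\Big)^{1/2}(\hat\Sigma_w-\Sigma_w)
\quad\text{clusters on}\quad\cK\big(2c\nu^{1/2-\kappa}/\sqrt3\big).
\]
Thus every power of $\log n$ between the two laws occurs, and the power of the logarithm in \eqref{eq:energy} cannot be reduced.

\section{Discussion}\label{sec:disc}

At a fixed $n$, \citet{lf} find that nonoverlapping batches inflate the variance of the flat top estimator by the factor $1.875$. In our notation this is $(\omega+v(b))/\omega$ with $\omega=4/3$ and $b$ even. Along a run in which $b$ grows as in Assumption~\ref{as:batch}, the cost is unbounded. For any window with a corner, the largest fluctuations exceed those of the SV estimator by a factor of order $(\log n/\log\log n)^{1/2}$.

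Some cases remain open. When $\alpha<1$ and $b^2/n\to\infty$, or when $\mu$ has no atoms and is not covered by Theorem~\ref{thm:lil}, Theorem~\ref{thm:lsl} gives only an upper bound. We have not treated the boundary $r^*=4/(1+\nu)$. We also make no claim that the mixing rate, or the moment condition when $\alpha<1$, is optimal.

\appendix

\section{Preliminaries for Theorem~\ref{thm:uniform}}

After an affine change of $g$, assume $\theta=0$ and $\Sigma=I_p$. From now on, $X=\{X_t,t\ge0\}$ and $Y$ are stationary. Harris ergodicity gives an exact coupling of $X$ with the chain $X'$ that is actually run, so that $X'_t=X_t$ for all large $t$ w.p.1 \citep{tho}. The estimators are computed from $X'$. The letters $C$ and $\epsilon_0$ denote positive constants that may change from line to line, and $\|\cdot\|_q$ is the $L^q$ norm.

If two groups of $X_t$ are separated by a time gap $k$, they can be coupled with independent copies of the two groups, with agreement outside an event of probability $\beta(k)$. H\"older's inequality then gives
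\begin{equation}\label{eq:gamma}
\|\Gamma(h)\|\le C(1+|h|)^{-m(1-2/s)},\qquad m(1-2/s)>1 .
\end{equation}
For independent centered vectors $\xi_i$ in a Hilbert space and $q\ge2$, Theorem 6.20 of \citet{lt} implies
\begin{equation}\label{eq:ros}
\Big\|\,\Big|\sum_i\xi_i\Big|\,\Big\|_q\le C_q\Big\{\Big(\sum_iE|\xi_i|^2\Big)^{1/2}+\big\|\max_i|\xi_i|\big\|_q\Big\}.
\end{equation}

Fix $2<r<\min(r^*,4)$. For an integer $N$, put
\[
x=N^{1/r},\qquad L=\lceil x^{s/(s+m)}\rceil,\qquad V=x^{m/(s+m)} .
\]
This balance of block length and truncation level follows the proof of the Fuk--Nagaev inequality in \citet{rio}. It gives
\begin{equation}\label{eq:par}
x\le LV\le2x,\qquad \beta(L)+\Pr(|Y_1|>V)\le CV^{-s},\qquad V^{-s}/L\le N^{-r^*/r}\le N^{-1}.
\end{equation}
Intervals are intervals of integers, and $((j-1)L,jL]$ is called the $j$th segment.

\begin{lemma}\label{lem:Z}
On an extension of the probability space there are centered vectors $Z_1,\dots,Z_N$, with $|Z_t|\le2V$, that have the following properties.
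\begin{enumerate}
\item[(a)] The variables in several groups of segments are mutually independent if no segment of one group equals or adjoins a segment of another.
\item[(b)] $\Pr(\sum_{t\le N}|Y_t-Z_t|>x)\le CN^{1-r^*/r}$.
\item[(c)] $\max_i\sum_{j\le N}\|EZ_iZ_j^\top-\Gamma(j-i)\|\le Cx^2/N$.
\item[(d)] The absolute values of all fourth order joint cumulants of the coordinates of $Z_1,\dots,Z_N$ have sum at most $Cx^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the skeleton $X_0,X_L,X_{2L},\dots$, the intervening stretches of $X$ are independent, and the law of each is a fixed kernel of its two endpoints. Let $X^*$ use the same kernel with an i.i.d.\ skeleton drawn from $F$. On any $j$ consecutive segments, the laws of $X$ and $X^*$ are within $j\beta(L)$ in total variation. Couple them maximally on the first $\lceil N/L\rceil$ segments. Put $g_V=gI(|g|\le V)$ and $Z_t=g_V(X_t^*)-Eg_V(X_t^*)$. Property (a) follows from the construction.

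The coupling fails with probability at most $CNV^{-s}/L$. Both $E|Y_t-g_V(X_t)|$ and $|Eg_V(X_t^*)|$ are at most $CV^{1-s}$. Markov's inequality and \eqref{eq:par} give (b).

For $|i-j|<2L$, the $j$th term in (c) is at most $CV^{2-s}$, by the total variation bound and H\"older's inequality. For $|i-j|\ge2L$ we have $EZ_iZ_j^\top=0$, and by \eqref{eq:gamma} these terms have sum at most $CLV^{2-s}$. Since $LV^{2-s}\le4x^2/N$, this proves (c).

For (d), let $k$ be the largest gap between four ordered times. The cumulant vanishes if $k\ge2L$. Otherwise it is within $CV^{4-s}$ of the corresponding cumulant of $g_V(X)$, and these errors total at most $CNL^3V^{4-s}\le Cx^4$.

Making the variables $g_V(X_t)$ on the two sides of the gap independent makes their cumulant zero. Since $|g_V|^j\le1+V^{4-r}|g|^r$ for $j\le4$, H\"older's inequality shows that this changes each mixed moment by at most $CV^{4-r}(1+k)^{-m(1-r/s)}$. First moments do not change and second moments are bounded, so the cumulant of $g_V(X)$ obeys the same bound. There are at most $CN(1+k)^2$ quadruples with largest gap $k$. The sum over $k<2L$ is therefore at most
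\[
CN(LV)^{4-r}\sum_{k\ge0}(1+k)^{r-2-m(1-r/s)}\le CNx^{4-r}=Cx^4 .
\]
The series converges because $r<r^*$.
\end{proof}

Write $y_I=\sum_{t\in I}y_t$. For a family $\cP$ of disjoint intervals, let $A_\cP$ be the array whose $(i,j)$ entry is $1$ if $i$ and $j$ lie in the same member of $\cP$, and $0$ otherwise. For any array $A$, put $\cQ(A,y)=\sum_{i,j}A_{ij}y_iy_j^\top$. Fix a symmetric matrix $U$ with $\|U\|=1$ and define
\[
S(A)=2^{-1/2}\langle U,\cQ(A,Y)-E\cQ(A,Y)\rangle .
\]
Define $S^*(A)$ in the same way from $Z$. A \emph{grid family of mesh $k$} is the partition of a subinterval of $[1,N]$ obtained by cutting at every $k$th point, with any offset. There are at most $N^4$ grid families, and they include all single intervals.

\begin{lemma}\label{lem:mom}
If $\cP$ is a family of disjoint intervals in $[1,N]$ of total length $M$, then
\begin{equation}\label{eq:mom}
\Big\|\sum_{I\in\cP}|Z_I|^2\Big\|_q\le C_q(M+x^2)\quad\text{for all }q\ge1 .
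\end{equation}
For each $\eta>0$, there is an event of probability $1-O(N^{-\epsilon_0})$ on which $\sum_{t\le N}|Y_t-Z_t|\le x$ and the following holds. For every grid family $\cP$ of mesh $k$ and total length $M$, and every $y$ with $\sum_{t\le N}|y_t-Z_t|\le2x$,
\begin{gather}
\sum_{I\in\cP}|y_I|^2\le CN^\eta(M+x^2),\label{eq:good1}\\
\|\cQ(A_\cP,y)-\cQ(A_\cP,Z)\|+|S(A_\cP)-S^*(A_\cP)|\le CN^\eta(k+x^2).\label{eq:good2}
\end{gather}
\end{lemma}

\begin{proof}
Write the vector $(Z_I)_{I\in\cP}$ as the sum of the contributions of the segments. Each contribution has norm at most $2LV\le4x$. By Lemma~\ref{lem:Z}(c) and \eqref{eq:gamma}, their second moments have sum at most $CM$. Applying \eqref{eq:ros} to the odd and the even segments separately gives \eqref{eq:mom}.

Markov's inequality with large $q$ and a union bound give \eqref{eq:good1} for $y=Z$, and the triangle inequality extends it to the other $y$. The first term in \eqref{eq:good2} is at most $4x\max_I|Z_I|+4x^2$, to which \eqref{eq:good1} for single intervals applies. For the second term, take $y=Y$, as Lemma~\ref{lem:Z}(b) permits. The two expectations differ by at most $Cx^2$, by Lemma~\ref{lem:Z}(c).
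\end{proof}

\begin{lemma}\label{lem:cov}
Let $\cP$ and $\cP'$ be families of disjoint intervals in $[1,N]$, each interval having length at most $B\le N$. Then
\[
\big|\mathrm{Cov}(S^*(A_\cP),S^*(A_{\cP'}))-\langle A_\cP,A_{\cP'}\rangle\big|\le C(NB^{1-\epsilon_0}+x^4).
\]
\end{lemma}

\begin{proof}
Let $W=A_\cP\otimes U$ and $W'=A_{\cP'}\otimes U$. Both have norm at most $(NB)^{1/2}$. Let $\Omega$ and $\Omega_0$ be the covariance matrices of $(Z_t)_{t\le N}$ and $(Y_t)_{t\le N}$. By Lemma~\ref{lem:Z}(d), the covariance in question is $\mathrm{tr}(W\Omega W'\Omega)+O(x^4)$. Since $\mathrm{tr}(WW')=\langle A_\cP,A_{\cP'}\rangle$, it suffices to show $\|W\Omega-W\|^2\le CNB^{1-\epsilon_0}$.

By Lemma~\ref{lem:Z}(c), the operator norm of $\Omega-\Omega_0$ is at most $Cx^2/N\le CB^{-\epsilon_0}$. For $i\in I\in\cP$, the $(i,j)$ block of $W\Omega_0-W$ is
\[
U\Big\{\sum_{t\in I}\Gamma(j-t)-\mathbf 1_{\{j\in I\}}I_p\Big\}.
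\]
These blocks are bounded. As $\sum_h\Gamma(h)=I_p$, the sum of their norms over $j$ is at most $2\sum_h\min(|h|,B)\|\Gamma(h)\|\le CB^{1-\epsilon_0}$. Summing over $i$ completes the proof.
\end{proof}

Let $A_n^k$ be the array of the partition of $[1,n]$ with cuts at the multiples of $k$. Let $T_n^k$ have entries $(1-|i-j|/k)_+$ for $i,j\le n$. Then $T_n^k$ is the average, over the $k$ offsets, of the arrays of the grid families of mesh $k$ on $[1,n]$.

\begin{lemma}\label{lem:red}
For each $\eta>0$, w.p.1, for all large $n$ and all $k\le n/4$,
\[
\big|n\langle U,\hat\Sigma_{bm}(k)-\Sigma^{(k)}\rangle-\sqrt2\,S(A_n^k)\big|\le n^\eta(k+n^{2/r}).
\]
The same holds for the SV estimator with window $(1-|h|/k)_+$, with $T_n^k$ in place of $A_n^k$.
\end{lemma}

\begin{proof}
Construct $Z$ for each power of two $N$, and let $N/2<n\le N$. By the Borel--Cantelli lemma, the event in Lemma~\ref{lem:mom} occurs for all large $N$. For large $N$ its conclusions apply to $y_t=g(X_t')$, which differs from $Y_t$ at finitely many times.

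Multiplied by $n$, the SV estimator is the average over offsets of
\[
\sum_I(y_I-|I|\bar y_n)(y_I-|I|\bar y_n)^\top .
\]
Similarly, $n\hat\Sigma_{bm}(k)$ is $1+O(k/n)$ times such a sum with the incomplete batch removed. By \eqref{eq:good1}, every interval sum of $y$ is $O(N^{(1+\eta)/2})$. All but two members of a grid family have length $k$, so $|\sum_I|I|y_I|\le CkN^{(1+\eta)/2}$. Hence the terms containing $\bar y_n$ are $O(kN^\eta)$.

Again by \eqref{eq:good1}, the incomplete batch contributes $O(N^\eta(k+x^2))$, and the factor $1+O(k/n)$ causes an error $O(kN^\eta)$. Now use \eqref{eq:good2} to replace $y$ by $Y$, and note that $E\cQ(A_\cP,Y)=n\Sigma^{(k)}+O(k)$. Since $\eta$ is arbitrary, the constants can be absorbed.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

Let $N$ be a power of two, $N/2<n\le N$ and $k\le n^{1-\epsilon}$. Divide $[1,N]$ into cells of length $k+2L$. Write $S^*(A_n^k)=\sum_jh_j$, where $h_j$ collects the batches that start in the $j$th cell.

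By Lemma~\ref{lem:Z}(a), the $h_j$ with $j$ of a given parity are independent. By Lemma~\ref{lem:cov}, their sum has variance at most $C(Nk+x^4)$. By \eqref{eq:mom}, $\|h_j\|_q\le C_q(k+x^2)$ for every $q$. Truncate each $h_j$ at $N^\eta(k+x^2)$. This alters the sum with probability $O(N^{-3})$ and alters its mean by $O(1)$. Bernstein's inequality now gives, with probability $1-O(N^{-3})$,
\[
|S^*(A_n^k)|\le C\{(Nk+x^4)\log N\}^{1/2}+CN^\eta(k+x^2)\log N .
\]

Take a union bound over $n$ and $k$, and apply the Borel--Cantelli lemma, \eqref{eq:good2} and Lemma~\ref{lem:red}. Let $U$ range over an orthonormal basis of the symmetric matrices. For $\eta<\epsilon/2$ we obtain, w.p.1 for all large $n$,
\[
\|\hat\Sigma_{bm}(k)-\Sigma^{(k)}\|\le C\{(k\log n/n)^{1/2}+n^{2/r-1+2\eta}\}\quad\text{for all }k\le n^{1-\epsilon}.
\]
Running the argument with a slightly larger $r$ and a small $\eta$ removes the term $2\eta$. Multiplying by $|c_k|$ and summing proves the bound. For the last assertion, $w_n$ is uniformly bounded by \eqref{eq:mix}, so $\Sigma_w\to\Sigma$ by dominated convergence. \qed

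\section{Preliminaries for Theorems~\ref{thm:lsl} and~\ref{thm:lil}}

Assume the conditions of Theorem~\ref{thm:lsl}, and take $4/(1+\nu)<r<\min(r^*,4)$. Assumption~\ref{as:window} gives
\[
b^{\alpha-1}c_k=\frac kb\int\Lambda(bu-k)\,\mu(du).
\]
The function $\Lambda$ is bounded and vanishes on $(-\infty,-1]$. It has compact support if $\alpha\in\{0,1\}$, and is $O(z^{\alpha-2})$ at infinity otherwise. So $\sum_k|\Lambda(z-k)|$ is bounded and has uniformly small tails. In particular, $\sum_k|c_k|\le Cb^{1-\alpha}$.

Put $R_n^k=A_n^k-T_n^k$ and
\begin{equation}\label{eq:R}
R_{n,b}=(nb)^{-1/2}\int\sum_{k=1}^b\frac kb\Lambda(bu-k)R_n^k\,\mu(du).
\end{equation}
Define $T_{n,b}$ in the same way from $T_n^k$. By \eqref{eq:mix}, its entries are $b^{\alpha-1}(nb)^{-1/2}w((i-j)/b)$ for $i,j\le n$. Abbreviate $R_n=R_{n,b_n}$ and $T_n=T_{n,b_n}$. Since $(b+n^{2/r})/(nb)^{1/2}=O(n^{-\epsilon_0})$, Lemma~\ref{lem:red} gives, w.p.1,
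\begin{equation}\label{eq:exp}
\langle U,\hat\Sigma_w-\Sigma_w\rangle=(2b^{3-2\alpha}/n)^{1/2}\{S(T_n)+S(R_n)+o(1)\}.
\end{equation}
The same expansion without $S(R_n)$ holds for $\hat\Sigma_{sv}$.

\subsection{Gaussian approximation}

We compare maxima of $S$ over the run length with Gaussian maxima. \citet{klp} develop a Gaussian approximation of this kind for maxima of lag window estimators over frequencies. The following combines Theorems 3.1 and 3.2 of \citet{cck}.

\begin{proposition}\label{prop:cck}
Let $\xi_1,\dots,\xi_J$ be independent centered vectors in $\mathbb R^K$, $K\ge2$, with finite third moments. Let $\xi_i'$ be independent centered Gaussian vectors with the same covariances. Let $W$ be a centered Gaussian vector whose covariance is entrywise within $\Delta$ of that of $\sum_i\xi_i$. Then for every $\delta>0$ and Borel set $H\subseteq\mathbb R$,
\begin{align*}
\Pr\Big(\max_j\sum_i\xi_{ij}\in H\Big)\le{}&\Pr\big(\max_jW_j\in H^{C\delta}\big)+C\delta^{-1}(\Delta\log K)^{1/2}\\
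&+C\delta^{-3}\log^2K\Big\{\max_j\sum_iE|\xi_{ij}|^3+M(\xi)+M(\xi')\Big\}.
\end{align*}
Here $C$ is universal, $H^{\delta}$ is the closed $\delta$-neighborhood of $H$, and $M(\xi)=\sum_iE|\xi_i|_\infty^3I(|\xi_i|_\infty>\delta/\log K)$.
\end{proposition}

Put $B=b_N$. Call an array \emph{admissible} if it equals $(NB)^{-1/2}\sum_\cP\lambda_\cP A_\cP$, where the $\cP$ are grid families in $[1,N]$ of mesh at most $B$ and $\sum|\lambda_\cP|$ is at most a fixed constant. For $N/2<n\le N$, both $T_n$ and $R_n$ are admissible. Let $G$ be the centered Gaussian process with $EG(A)G(A')=\langle A,A'\rangle$.

\begin{lemma}\label{lem:gauss}
For any set $\mathcal A$ of at most $N$ admissible arrays and any real $z$,
\[
\Pr\big(\max_{\mathcal A}G>z+1\big)-CN^{-\epsilon_0}\le\Pr\big(\max_{\mathcal A}S>z\big)\le\Pr\big(\max_{\mathcal A}G>z-1\big)+CN^{-\epsilon_0}.
\]
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $(B+x^2)/(NB)^{1/2}=O(N^{-3\eta})$. By \eqref{eq:good2}, $\max_{\mathcal A}|S-S^*|\le1/4$ with probability $1-O(N^{-\epsilon_0})$.

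Use cells of length $B+2L$. Write $A=\sum_jA^j$ by assigning each interval of each $\cP$ to the cell in which it starts. By \eqref{eq:mom}, $\|S^*(A^j)\|_q\le C_qN^{-3\eta}$. Let $D=\lceil N^\eta\rceil$ and $A^\circ=\sum_{D\mid j}A^j$. This array has $O(NB/D)$ nonzero entries, so $\|A^\circ\|^2\le C/D$. Lemma~\ref{lem:cov} and bilinearity give $\mathrm{Var}\,S^*(A^\circ)\le CN^{-\epsilon_0}$. The summands of $S^*(A^\circ)$ are independent. By \eqref{eq:ros} with large $q$ and a union bound, $\max_{\mathcal A}|S^*(A^\circ)|\le1/4$ with probability $1-O(N^{-1})$.

What remains is the sum of at most $N$ independent vectors $\xi_i$ with coordinates
\[
\xi_i(A)=\sum_{(i-1)D<j<iD}S^*(A^j),\qquad \|\xi_i(A)\|_q\le C_qN^{-2\eta}.
\]
By Lemma~\ref{lem:cov}, the covariance of this sum is entrywise within $CN^{-\epsilon_0}$ of $\langle A,A'\rangle$. In particular, $\sum_iE\xi_i(A)^2\le C$. Splitting at the level $N^{-\eta}$ and taking $q$ large gives $\sum_iE|\xi_i(A)|^3\le CN^{-\eta}$. The Gaussian vectors $\xi_i'$ obey the same moment bounds, so $M(\xi)+M(\xi')=O(N^{-1})$ for fixed $\delta$. Apply Proposition~\ref{prop:cck} with a small fixed $\delta$ to upper and lower half-lines. If $\mathcal A$ has one element, repeat that coordinate.
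\end{proof}

A union bound for $\pm G$, Lemma~\ref{lem:gauss}, and the Borel--Cantelli lemma along powers of two have the following consequence. If $A_n$ is admissible whenever $N/2<n\le N$, then
\begin{equation}\label{eq:negl}
\|A_n\|^2=o(\log\log n/\log n)\quad\text{implies}\quad S(A_n)=o((\log\log n)^{1/2})\ \text{ w.p.1.}
\end{equation}
We use below the Dudley, Borell--TIS and Sudakov--Fernique inequalities, for which see \citet{at}.

\begin{lemma}\label{lem:T}
If $\alpha=1$, then $\limsup_nS(T_n)/(\log\log n)^{1/2}=(2\omega)^{1/2}$ w.p.1. If $\alpha<1$, the ratio tends to zero w.p.1.
\end{lemma}

\begin{proof}
For $\alpha<1$ we have $\|T_n\|=O(b^{\alpha-1})$, and \eqref{eq:negl} applies. Let $\alpha=1$, so that $w$ is Lipschitz and $\|T_n\|^2\to\omega$. For $n,n'\in(N/2,N]$,
\[
\|T_n-T_{n'}\|^2\le C\big(|n-n'|/N+|b_n-b_{n'}|/B\big).
\]
These arrays therefore have $\delta$-covering numbers $O(\delta^{-4})$, and Dudley's inequality gives $E\max_nG(T_n)\le C$. By the Borell--TIS inequality and Lemma~\ref{lem:gauss},
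\[
\Pr\Big(\max_{N/2<n\le N}S(T_n)>(1+\epsilon)(2\omega\log\log N)^{1/2}\Big)\le C(\log N)^{-1-\epsilon}.
\]
This is summable over powers of two, which proves the upper bound.

For the lower bound, fix $0<\epsilon<1$ and let $n_j=2^{\lceil j^{1+\epsilon}\rceil}$. Let $T_j'$ be the restriction of $T_{n_j}$ to $(2n_{j-1},n_j]^2$, which is admissible for $N=n_j$. The quantities $\|T_{n_j}-T'_j\|^2\le Cn_{j-1}/n_j$ are summable. By Lemma~\ref{lem:gauss} and Chebyshev's inequality, $|S(T_{n_j}-T'_j)|\le2$ for all large $j$ w.p.1.

Let $H_j$ be the event that $S(T_j')>(1-\epsilon)(2\omega\log\log n_j)^{1/2}$. Lemma~\ref{lem:gauss} gives $\Pr(H_j)\ge j^{-(1-\epsilon)^2(1+\epsilon)+o(1)}$, so $\sum_j\Pr(H_j)=\infty$. Also,
\[
E\big|\Pr(H_j\mid X_t,\,t\le n_{j-1})-\Pr(H_j)\big|\le\beta(n_{j-1}),
\]
which is summable. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $H_j$ occur w.p.1. Let $\epsilon\to0$.
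\end{proof}

The next lemma uses the extra coordinate device of \citet{fin}.

\begin{lemma}\label{lem:ball}
Let $\Xi_n$ be the error of one of our estimators about $\Sigma_w$, times a deterministic normalization. Suppose $\limsup_n\langle U,\Xi_n\rangle=\varrho$ w.p.1 for every dimension, every chain and function satisfying our assumptions with $\Sigma=I$, and every $U$. Then $\Xi_n$ clusters on $\cK(\varrho)$ w.p.1.
\end{lemma}

\begin{proof}
Finite nets of directions give $\limsup\|\Xi_n\|=\varrho$. Along a subsequence with $\langle U,\Xi_n\rangle\to\varrho$, it follows that $\Xi_n\to\varrho U$. Using a countable dense set of $U$, we see that every point of the sphere of radius $\varrho$ is a limit point. Now append an independent i.i.d.\ $N(0,1)$ coordinate to the chain and to $g$. The assumptions still hold. The upper left $p\times p$ blocks of the matrices in the larger sphere fill the ball of radius $\varrho$.
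\end{proof}

\subsection{Overlaps between two batch partitions}

For an integer $J\ge1$, put
\begin{equation}\label{eq:rho}
\rho_J(z)=\frac1J\sum_{j=1}^J\big[1-6\{jz\}(1-\{jz\})\big]
=\frac6{\pi^2}\sum_{q\ge1}\frac1{q^2}\,\frac1J\sum_{j=1}^J\cos(2\pi qjz).
\end{equation}
The second form is the Fourier series of the second Bernoulli polynomial. Integrating that series gives
\begin{equation}\label{eq:phi}
\phi(y)=\frac6{\pi^2}\sum_{q\ge1}\frac1{q^2}\int_0^1\cos(2\pi qyz)\,dz .
\end{equation}
Thus $\phi$ is even, bounded by one, and continuous on $[-\infty,\infty]$.

\begin{lemma}\label{lem:inner}
For $k\le l\le n$ and $J=\lfloor n/l\rfloor$,
\[
\langle R_n^k,R_n^l\rangle=\frac{nk^2}{3l}\rho_J(l/k)+O(n+l^2).
\]
\end{lemma}

\begin{proof}
The inner product $\langle A_n^k,A_n^l\rangle$ is the sum of $|I\cap I'|^2$ over the batches of the two partitions. A batch of length $k$ is split by at most one cut $jl$, and such a split lowers its contribution $k^2$ by $2k^2\{jl/k\}(1-\{jl/k\})$. Hence
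\[
\langle A_n^k,A_n^l\rangle=nk-\frac{nk^2}{3l}(1-\rho_J(l/k))+O(k^2).
\]
Direct summation gives $\langle T_n^k,T_n^l\rangle=nk-n(k^2-1)/(3l)+O(k^2)$. Each diagonal of $R_n^k$ is $k$-periodic with mean zero, and each diagonal of $T_n^l$ is constant. So $\langle R_n^k,T_n^l\rangle=O(l^2)$, and likewise $\langle T_n^k,R_n^l\rangle=O(l^2)$. Subtracting proves the lemma.
\end{proof}

\begin{lemma}\label{lem:gram}
Let $n,b,b'\to\infty$ in such a way that $b'/b\to1$, $n/b\to\infty$ and $n/b^2\to\tau$.
\begin{enumerate}
\item[(a)] If $n(b'-b)/b^2\to0$, then $\langle R_{n,b},R_{n,b'}\rangle=v(b)+o(1)$ and $\|R_{n,b}-R_{n,b'}\|\to0$.
\item[(b)] If $|b'-b|\to\infty$ and $n|b'-b|/b^2\to\infty$, then $\langle R_{n,b},R_{n,b'}\rangle\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:R}, the inner product is the integral against $\mu(du)\mu(du')$ of
\begin{equation}\label{eq:integrand}
\sum_{k,l\ge1}\Lambda(bu-k)\Lambda(b'u'-l)\,\Theta_{kl},\qquad
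\Theta_{kl}=\frac{kl\langle R_n^k,R_n^l\rangle}{n(bb')^{3/2}}.
\end{equation}
The $\Theta_{kl}$ that occur are bounded, and hence so is \eqref{eq:integrand}. By dominated convergence we may fix $u$ and $u'$. Because $\Lambda$ has uniformly small tails, we may also assume that $k-bu$ and $l-b'u'$ are bounded. By symmetry, assume $k\le l$ and $u\le u'$. Lemma~\ref{lem:inner} gives $\Theta_{kl}=u^3\rho_J(l/k)/3+o(1)$, where $J\to\infty$ and $l/k\to u'/u$.

The $q$th average in \eqref{eq:rho} tends to zero unless $qu'/u$ is an integer. So $\Theta_{kl}\to0$ if $u'/u$ is irrational. Otherwise write $u=Q\dd$ and $u'=P\dd$ with $P,Q$ coprime. Only multiples of $Q$ contribute. Their averages are Riemann sums for the integrals in \eqref{eq:phi}, with errors that vanish because $Ql/k-P\to0$. Therefore
\[
\rho_J(l/k)=Q^{-2}\phi\big(J(Ql/k-P)\big)+o(1).
\]
The argument of $\phi$ equals $(1+o(1))\,n(l/u'-k/u)/(b^2\dd)$, and so
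\begin{equation}\label{eq:Theta}
\Theta_{kl}=\frac{\min(u,u')\,\dd^2}{3}\,\phi\Big(\frac n{b^2\dd}\Big(\frac l{u'}-\frac ku\Big)\Big)+o(1).
\end{equation}
Since $l/u'-k/u=b'-b+O(1)$, this proves (b).

Under the hypothesis of (a), either $b'=b$ eventually or $\tau=0$. In the first case, $l/u'-k/u$ is bounded and lies in the discrete set $\dd(uu')^{-1}\Z$. In the second, the argument of $\phi$ tends to zero. In both cases we can replace $n/b^2$ by $\tau$ in \eqref{eq:Theta}. Also, $\sum_k\Lambda(z-k)=I(\alpha=1)$ for every $z$, so $K_b$ does not depend on $b$ when $\tau=0$.

It follows that \eqref{eq:integrand} equals $\min(u,u')K_b(u,u')/3+o(1)$. For fixed $u$, the kernel $K_b(u,\cdot)$ vanishes off a countable set, so only pairs of atoms contribute to the integral. This gives the first claim of (a). The second follows by expanding the square, since $v(b')=v(b)$.
\end{proof}

\begin{lemma}\label{lem:v}
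For each $\epsilon>0$, the positive multiples $b$ of $d_0$ with $v(b)>v^*-\epsilon$ form an infinite set with bounded gaps. Moreover, $v^*>0$ if $\mu$ has an atom and either $\alpha=1$ or $\tau>0$. Otherwise $v^*=0$.
\end{lemma}

\begin{proof}
Choose a positive multiple $b_0$ of $d_0$ with $v(b_0)>v^*-\epsilon/2$. The series \eqref{eq:v} converges uniformly in $b$, so it suffices to control finitely many terms. As a function of a real variable $b$, $K_b(u,u')$ has period $1/\dd$. If $\dd$ is rational, it has an integer period. If $\dd$ is irrational, it is continuous at $b_0$, since $b_0u$ and $b_0u'$ are then not integers.

Let $D$ be a common multiple of $d_0$ and the integer periods. The integers $j\ge0$ for which $jD\dd$ is within a given distance of $\Z$, for each of the finitely many $\dd$, have bounded gaps, because a rotation of a torus is uniformly recurrent. If that distance is small enough, then $v(b_0+jD)>v^*-\epsilon$ for these $j$.

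For the second claim, first let $\tau<\infty$. For $\zeta>0$ and $0\le z\le1$, define
\[
f_u(\zeta,z)=\frac{\sqrt6}{\pi\zeta}I(u\zeta\in\Z)\sum_k\Lambda(bu-k)\exp(2\pi\mathrm i\,\zeta\tau zk/u).
\]
Use counting measure in $\zeta$ and Lebesgue measure in $z$. Both $u\zeta$ and $u'\zeta$ are integers exactly when $u/u'$ is rational and $\zeta\in\dd^{-1}\Z$. So \eqref{eq:phi} gives $K_b(u,u')=\mathrm{Re}\langle f_u,f_{u'}\rangle_{L^2}$. For $\tau=\infty$, the same holds with the exponential replaced by $I(z=k/u)$ and with counting measure on $z\in\mathbb R$. Hence
\[
3v(b)=\int_0^1\Big\|\sum_{u\ge t}\mu(\{u\})f_u\Big\|_{L^2}^2dt .
\]
The inner sum is left-continuous in $t$ and has a jump of size $\mu(\{u\})f_u$ at $u$. So $v(b)>0$ exactly when $f_u\ne0$ for some atom $u$.

If $\tau=0$, then $f_u\ne0$ exactly when $\alpha=1$. If $\tau>0$, then $f_u\ne0$, because the coefficient with $k=\lceil bu\rceil$ is nonzero. For finite $\tau$, take $\zeta$ large enough that $0\le z\le1$ covers a full period of the Fourier series.
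\end{proof}

\section{Proof of Theorem~\ref{thm:lsl}}

By \eqref{eq:exp} and Lemmas~\ref{lem:T} (applied to $\pm U$), \ref{lem:ball} and~\ref{lem:v}, it suffices to prove that
\begin{equation}\label{eq:goal}
\limsup_nS(R_n)/(\log n)^{1/2}=(2\gamma v^*)^{1/2}\quad\text{w.p.1.}
\end{equation}
Lemma~\ref{lem:gram} holds along arbitrary sequences, so the limits taken from it below are uniform over the indices concerned.

\textit{Upper bound.} Divide the integers $n\in(N/2,N]$ into classes according to the values of
\[
\lfloor n\log N/N\rfloor\quad\text{and}\quad\big\lfloor b_n/\max\{1,B^2/(N\log N)\}\big\rfloor .
\]
There are at most $N^{\gamma+o(1)}$ classes. Suppose $n<n'$ lie in the same class. Then $\|R_{n'}-R_{n,b_{n'}}\|^2\le C(n'-n)/N\to0$, and Lemma~\ref{lem:gram}(a) gives $\|R_n-R_{n'}\|\to0$. The same lemma gives $\|R_n\|^2\le v^*+o(1)$.

Apply the Gaussian tail bound to one representative of each class. Then apply it to the at most $N$ differences between an array and its representative. For each $\epsilon>0$, this gives
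\[
\Pr\Big(\max_{N/2<n\le N}G(R_n)>\{(2\gamma v^*)^{1/2}+\epsilon\}(\log N)^{1/2}\Big)\le CN^{-\epsilon_0}.
\]
Lemma~\ref{lem:gauss} and the Borel--Cantelli lemma along powers of two give the upper bound in \eqref{eq:goal}. Applied to $\pm U$, this also settles the case $v^*=0$.

\textit{Lower bound.} Let $0<3\epsilon<v^*$. By Lemma~\ref{lem:v}, the interval $[B(1-1/\log N),B]$ contains $N^{\gamma+o(1)}$ multiples $b^{(i)}$ of $d_0$ that satisfy $v(b^{(i)})>v^*-\epsilon$ and are at least $\max(1,B^2/N)\log N$ apart. Choose $n_i\le N$ with $b_{n_i}=b^{(i)}$. Monotonicity and regular variation give $n_i/N\to1$ uniformly.

For $n_i<n_j$ we have $\langle R_{n_i},R_{n_j}\rangle=(n_i/n_j)^{1/2}\langle R_{n_i},R_{n_i,b^{(j)}}\rangle$, which tends to zero by Lemma~\ref{lem:gram}(b). So $\|R_{n_i}-R_{n_j}\|^2\ge2(v^*-2\epsilon)$ for large $N$. Comparison with independent normal variables, by the Sudakov--Fernique inequality, gives
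\[
E\max_iG(R_{n_i})\ge(1-o(1))\{2\gamma(v^*-2\epsilon)\log N\}^{1/2}.
\]
By Gaussian concentration and Lemma~\ref{lem:gauss}, as $N\to\infty$ through all integers,
\begin{equation}\label{eq:lower}
\Pr\Big(\max_{N/2<n\le N}S(R_n)>\{2\gamma(v^*-3\epsilon)\log N\}^{1/2}\Big)\to1 .
\end{equation}
Along any sequence $N\to\infty$, these events therefore occur infinitely often w.p.1. Letting $\epsilon\to0$ proves \eqref{eq:goal}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
The window is bounded and continuous at zero, so $\Sigma_w\to\Sigma$. If $b^{3-2\alpha}\log n/n\to0$, then $\sum_k|c_k|=O(b^{1-\alpha})=O(n^{1/3})$, and Theorem~\ref{thm:uniform} with $r>3$ gives consistency.

Otherwise there is a sequence $N_j\to\infty$ such that $b^{3-2\alpha}\log n/n$ is bounded away from zero for $N_j/2<n\le N_j$. This forces $\nu\ge1/3$, so $r^*>4/(1+\nu)$. Also $v^*>0$. Now \eqref{eq:exp}, Lemma~\ref{lem:T}, and \eqref{eq:lower} along $N_j$ give $\limsup_n\|\hat\Sigma_w-\Sigma_w\|>0$ w.p.1.
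\end{proof}

\section{Proof of Theorem~\ref{thm:lil}}

Statement \eqref{eq:lil} follows from the SV form of \eqref{eq:exp} and Lemmas~\ref{lem:T} and~\ref{lem:ball}. The second part needs a quantitative bound on $R_n$.

\begin{lemma}\label{lem:energy}
Let $\alpha=1$, and define $R_{n,b}$ by \eqref{eq:R} from any finite signed measure $\mu$ on $(0,1]$. For $H\ge2$ and $0<\delta\le1/2$,
\[
\|R_{n,b}\|^2\le C\Big\{\cE_\mu\Big(\delta+\frac{2H^2}b\Big)\log H+\frac1H+\frac b{n\delta}+\frac1b\Big\},
\]
where $C$ depends only on a bound for the total variation of $\mu$.
\end{lemma}

\begin{proof}
Use \eqref{eq:integrand} with $b'=b$ and, by symmetry, $k\le l$. Now $\Lambda(z)=(1-|z|)_+$, so $|k-bu|<1$ and $|l-bu'|<1$. Lemma~\ref{lem:inner} gives
\[
|\Theta_{kl}|\le(k/l)^3|\rho_J(l/k)|+C(1/b+b/n).
\]
Bounding the geometric sums in \eqref{eq:rho},
\[
|\rho_J(l/k)|\le\sum_{q\le H}\frac1{q^2}\sum_{P\ge q}I(|ql/k-P|\le\delta)+\frac CH+\frac{Cb}{n\delta}.
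\]
If $|ql/k-P|\le\delta$, then $k/l\le2q/P$. So the terms with $P>H^2$ contribute $O(1/H)$. For the other terms, $|qu'-Pu|\le h$, where $h=\delta+2H^2/b$.

Partition $\mathbb R$ into consecutive intervals $I_i$ of length $h$. By the Cauchy--Schwarz inequality,
\[
(|\mu|\times|\mu|)\{|qu'-Pu|\le h\}\le\sum_{|i-j|\le1}|\mu|(I_i/q)\,|\mu|(I_j/P)\le3\cE_\mu(h).
\]
Finally, $\sum_{q\le H}q^{-2}\sum_{P\ge q}(2q/P)^3\le C\log H$.
\end{proof}

Take $H=\log^2n$ and $\delta=(b/n)^{1/2}$, so that $\delta+2H^2/b=O(n^{-\epsilon_0})$. Under \eqref{eq:energy}, the lemma gives $\|R_n\|^2=o(\log\log n/\log n)$. The theorem follows from \eqref{eq:negl} and \eqref{eq:exp}. \qed

\section{Calculations for Section~\ref{sec:ex}}\label{app:ex}

\textit{Section~\ref{sec:trap}.} The estimator is
\[
\hat\sigma_w^2=\hat\sigma^2_{bm}(b-h)+\frac bh\{\hat\sigma^2_{bm}(b)-\hat\sigma^2_{bm}(b-h)\}.
\]
The first term tends to one by Theorem~\ref{thm:uniform}. Put $A=(nb)^{-1/2}(A_n^b-A_n^{b-h})$. We have $\|T_n^b-T_n^{b-h}\|^2=o(nb)$ and $nh/b^2\to\infty$. So Lemma~\ref{lem:gram}, with $\alpha=1$ and $\mu=\delta_1$, gives $\|A\|^2\to2/3$. By Lemma~\ref{lem:gauss}, $\liminf_n\Pr(S(A)>1)>0$. By Lemma~\ref{lem:red}, the second term equals $(b/h)(2b/n)^{1/2}\{S(A)+o(1)\}$. The factor $(b/h)(b/n)^{1/2}$ is asymptotic to $n^{1/12}$.

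\textit{Section~\ref{sec:tail}.} For i.i.d.\ variables with finite variance, the centering, incomplete batch and normalization terms in the proof of Lemma~\ref{lem:red} each have $L^1$ norm $O(k)$. So $n\hat\sigma_w^2=\cQ(\sum_kc_kA_n^k,Y)+O_P(b)$. This array has unit diagonal, and the off-diagonal part of the quadratic form has mean zero and variance $O(nb)$. Hence
\[
n(\hat\sigma_w^2-\sigma^2)=\sum_{t\le n}(Y_t^2-\sigma^2)+O_P((nb)^{1/2}).
\]
Divided by $n^{2/s_0}$, the sum converges in distribution to a nondegenerate stable law. The claim follows because $2/s_0>(1+\nu)/2$.

\textit{Section~\ref{sec:inter}.} At $1-z$, the measure $\mu$ has density $f(z)=c\kappa z^{-1}\{\log(\mathrm e/z)\}^{-1-\kappa}$. Thus
\[
\cE_\mu(h)\le\mu((1-3h,1])^2+Ch\int_h^1f(z)^2dz=O(\{\log(1/h)\}^{-2\kappa}).
\]
Write $\mu=\mu_1+\mu_2$, where $\mu_1$ is the restriction to $(1-1/(b\log^2b),1]$. The mass $M_n$ of $\mu_1$ satisfies $M_n\sim c(\nu\log n)^{-\kappa}$. Its contribution to $R_n$ is $M_n(nb)^{-1/2}R_n^b$, plus an admissible array of norm $O(\log^{-2}n)$.

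Every interval of length $6\log^4n/b$ has $\mu_2$-mass $O((\log n)^{-1-\kappa}\log\log n)$. Apply Lemma~\ref{lem:energy} with $H=\log^2n$ and $\delta=1/b$, and recall that $\nu<1/2$. The contribution of $\mu_2$ then has squared norm $o(\log\log n/\log n)$. By \eqref{eq:negl},
\[
S(R_n)=M_n\,S\big((nb)^{-1/2}R_n^b\big)+o((\log\log n)^{1/2})\quad\text{w.p.1.}
\]
Apply \eqref{eq:goal} for the Bartlett window, for which $v^*=1/3$. The claim then follows from \eqref{eq:exp} and Lemmas~\ref{lem:T} and~\ref{lem:ball}.

\end{document}
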